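\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers, sort&compress]{natbib}
\usepackage{hyperref}

\title{\textbf{Reinforcement Learning with Anticipation:\\ A Short Proof of Global Optimality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\loss}{\mathcal{L}}

\begin{document}
\maketitle

\begin{abstract}
Distant goals are hard to learn from sparse rewards, and hierarchical agents that break them into subgoals seldom come with guarantees. For Reinforcement Learning with Anticipation (RLA), Yu's main theorem states that in a finite deterministic environment the agent converges to shortest-path behavior. We give a short proof that uses no external theorem. The original appeal to stochastic Q-learning theory is replaced by one inequality: measured on an exponential scale, the limiting error of the critic is at most half of itself. The inequality covers the target network, arbitrary initial values and constant step sizes at once. The original statement needs care at goals too close to admit an intermediate subgoal. We prove it for all hyperparameters when such goals are passed directly to the low-level policy. Without that rule, we prove it for exactly those hyperparameters for which it is true.
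\end{abstract}

\section{Introduction}

An agent that is told only whether it has arrived learns little from a long journey. Hierarchical reinforcement learning shortens the journey by letting one module choose intermediate targets and another pursue them \cite{sutton1999}. In RLA \cite{yu2025}, the targets come from an anticipation model, which is trained to propose states that cause no detour according to the agent's own critic. The main theorem of that paper \cite[Theorem 1]{yu2025} says that, in a finite deterministic environment, the trained agent follows shortest paths.

The only proof we know is the original one, and checking it meets three difficulties. First, it obtains the convergence of the critic from the theorem of Watkins and Dayan \cite{watkins1992}. That theorem needs discounting or certain absorption, whereas RLA is undiscounted and its policies may cycle forever. The appropriate general results are deeper \cite{tsitsiklis1994,yubertsekas2013}. Second, the anticipation model reads its values from a target network, which those results do not treat. Finally, the proof takes the minimum of the anticipation loss to be zero, which is impossible when the goal is very close.

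One observation removes the first two difficulties. Every update in RLA is an average, and in the limit an average stays between the extremes of its inputs. This is a statement about order, so it survives any continuous increasing change of scale. On the scale $V\mapsto 2^V$, a reward of $-1$ becomes a factor $\frac12$. The limiting error $E$ therefore satisfies $E\le E/2$. The rest of the proof consists of splicing shortest paths. The third difficulty lies in the statement itself, and we determine exactly when it matters.

Sections 2 and 3 fix the setting and the algorithm. Section 4.1 contains the whole proof of the main theorem, and Section 4.2 treats the agent that has no rule for nearby goals. Earlier work is discussed in Section 5.

\section{Preliminaries and Problem Setting}

\subsection{Deterministic goal-conditioned processes}

The environment has a state set $\mathcal S$, an action set $\mathcal A$ and a transition map $f:\mathcal S\times\mathcal A\to\mathcal S$. Any state can serve as a goal, and the pursuit of a goal ends on arrival. Let $d(s,g)\in\{0,1,\dots,\infty\}$ be the least number of steps from $s$ to $g$. It need not be symmetric.

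A \emph{task} is a pair $(s,g)$ with $0<d(s,g)<\infty$. A \emph{waypoint} for this task is a state $z\ne s$ on a shortest path from $s$ to $g$. In particular, $g$ is a waypoint. We write $[x]_+=\max\{x,0\}$ and $2^{-\infty}=0$.

\subsection{Objective and value functions}

Each step has reward $-1$, with no discounting. The optimal values are
\[
V^*(s,g)=-d(s,g),\qquad Q^*(s,a,g)=-1+V^*(f(s,a),g)\quad(s\ne g).
\]
Thus $V^*(g,g)=0$, and $V^*(s,g)=\max_a Q^*(s,a,g)$ for $s\neq g$.

In \cite{yu2025} the arriving step is given reward $0$, but the assumption and the proof both use $V^*=-d$. We keep that identity. Waiving the last penalty only adds $1$ to every action value, so it leaves the optimal policies unchanged (see also Section 4.3).

\section{Framework of Reinforcement Learning with Anticipation}

We describe the tabular form of RLA, which is the form analyzed in \cite[Section 4.1]{yu2025}. At training step $t$ the agent holds an actor $\pi_t$, an anticipation model $\phi_t$, a critic $Q_t$ and a target critic $\bar Q_t$. Both critics are real tables indexed by the triples $(s,a,g)$ with $s\ne g$. The value estimate is
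\[
V_t(s,g)=\max_a\bar Q_t(s,a,g)\quad(s\ne g),\qquad V_t(g,g)=0 .
\]

\subsection{Anticipation model}

Fix a weight $\lambda>0$ and margins $c_1,c_2>0$, called $c_{prog}$ and $c_{non\_trivial}$ in \cite{yu2025}. The subgoal $\phi_t(s,g)\in\mathcal S$ is trained to minimize, over $z$, the loss
\[
\loss_t(z;s,g)=\big[V_t(s,g)-V_t(s,z)-V_t(z,g)\big]_+
+\lambda\big[c_1+V_t(s,z)\big]_+ +\lambda\big[c_2+V_t(z,g)\big]_+ .
\]
The first term charges for a detour, and the other two keep $z$ away from the endpoints. A path has room for both margins when its length is at least
\[
m=\lceil c_1\rceil+\lceil c_2\rceil .
\]

\subsection{Inference procedure: planning and acting}

Fix integers $J,K\ge1$ and a threshold $\rho$. At a state $s\ne g$, the agent sets $z_0=g$ and refines its target $J$ times:
\begin{equation}\label{eq:refine}
z_{j+1}=\begin{cases}
z_j&\text{if }-V_t(s,z_j)<\rho,\\
\phi_t(s,z_j)&\text{otherwise.}
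\end{cases}
\end{equation}
It then follows $\pi_t(\cdot,z_J)$ for a block of $K$ steps, cut short on arrival at $z_J$, and plans again. It stops on reaching $g$.

In \cite{yu2025}, planning ceases within an unspecified threshold distance of the final goal, and the remaining steps are not described. The first case of \eqref{eq:refine} is our completion of that rule, applied at every level of the recursion. Taking $\rho=-\infty$ removes it and gives the recursion of \cite[Algorithm 1]{yu2025}. We treat both versions.

\subsection{Training procedure: two averaging steps}

From arbitrary initial tables, the critics evolve by
\begin{align}
Q_{t+1}(s,a,g)&=(1-\alpha_t)\,Q_t(s,a,g)+\alpha_t\big(-1+V_t(f(s,a),g)\big),\label{eq:critic}\\
\bar Q_{t+1}&=(1-\tau_t)\,\bar Q_t+\tau_t\,Q_{t+1}.\label{eq:target}
\end{align}
The step size $\alpha_t=\alpha_t(s,a,g)\in[0,1]$ is zero for triples outside the current minibatch. The rate $\tau_t\in[0,1]$ is zero between target updates. Warm-up, exploration and hindsight relabeling \cite{her2017} affect these equations only through the choice of minibatches, which may depend on the past in any way.

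\section{Theoretical Analysis}

We first prove the main theorem, and then ask when the threshold can be dropped.

\subsection{Idealized deterministic setting}

\begin{assumption}[Idealized Conditions]\label{ass}
The environment and the training run have the following properties.
\begin{enumerate}
\item \textbf{Finite shortest-path problem:} $\mathcal S$ and $\mathcal A$ are finite, with dynamics and rewards as in Section 2.
\item \textbf{Sufficient exploration:} $\sum_t\alpha_t(s,a,g)=\infty$ for every triple, and $\sum_t\tau_t=\infty$.
\item \textbf{Successful optimization:} For every task $(s,g)$, the action $\pi_t(s,g)$ maximizes $Q_t(s,\cdot,g)$ and the state $\phi_t(s,g)$ minimizes $\loss_t(\cdot\,;s,g)$, up to additive errors that tend to $0$.
\end{enumerate}
\end{assumption}

Items 2 and 3 spell out what the original proof uses. That proof has every triple updated infinitely often, and the theorem it cites requires $\sum_t\alpha_t=\infty$ as well as $\sum_t\alpha_t^2<\infty$. We do not need the second condition. RLA updates its target at a fixed positive rate in every episode, so $\sum_t\tau_t=\infty$. The original proof also treats the actor as greedy and the trained anticipation model as a global minimizer. Neither proof analyzes gradient descent on a neural network.

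\begin{theorem}[Global Optimality of RLA]\label{thm:main}
Let Assumption \ref{ass} hold, with any $\lambda,c_1,c_2>0$ and $J,K\ge1$. Then $Q_t\to Q^*$, and for all sufficiently large $t$ the following hold for every task $(s,g)$.
\begin{enumerate}
\item[(a)] The actor $\pi_t(\cdot,g)$ goes from $s$ to $g$ along a shortest path.
\item[(b)] If $d(s,g)\ge m$, then $z=\phi_t(s,g)$ is a waypoint with $d(s,z)\ge c_1$ and $d(z,g)\ge c_2$.
\item[(c)] If $\rho>m-1$, then all the subgoals $z_j$ are waypoints for $(s,g)$, and the agent reaches $g$ in exactly $d(s,g)$ steps.
\end{enumerate}
\end{theorem}

The proof needs one lemma.

\begin{lemma}[Convergence of the Critics]\label{lem}
Under Assumption \ref{ass}, we have $Q_t\to Q^*$, $\bar Q_t\to Q^*$ and $V_t\to V^*$, entrywise in $[-\infty,\infty)$.
\end{lemma}

\begin{proof}
Suppose that $x_{t+1}=(1-\alpha_t)x_t+\alpha_ty_t$, with $\alpha_t\in[0,1]$ and $\sum_t\alpha_t=\infty$. If eventually $y_t\le b$, then eventually $[x_{t+1}-b]_+\le(1-\alpha_t)[x_t-b]_+$, so $[x_t-b]_+\to0$. Hence $\limsup x_t\le\limsup y_t$, and by symmetry $\liminf x_t\ge\liminf y_t$. Both inequalities are preserved by $x\mapsto2^x$. Therefore, for every real $w$,
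\begin{equation}\label{eq:average}
\limsup_t|2^{x_t}-w|\le\limsup_t|2^{y_t}-w|.
\end{equation}

Let $E_V$ be the largest value of $\limsup_t|2^{V_t}-2^{V^*}|$ over all entries. Define $E_Q$ and $E_{\bar Q}$ in the same way, comparing $Q_t$ and $\bar Q_t$ with $Q^*$. These numbers are finite, because the updates preserve any common nonnegative upper bound on the two tables. Now
\begin{equation}\label{eq:chain}
E_V\le E_{\bar Q}\le E_Q\le\tfrac12E_V .
\end{equation}
The first inequality holds because a maximum over finitely many actions does not increase the largest error. The second is \eqref{eq:average} applied to \eqref{eq:target}. The third is \eqref{eq:average} applied to \eqref{eq:critic}, since for $s'=f(s,a)$,
\[
2^{-1+V_t(s',g)}-2^{Q^*(s,a,g)}=\tfrac12\big(2^{V_t(s',g)}-2^{V^*(s',g)}\big).
\]
By \eqref{eq:chain}, all three errors are zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
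By Lemma \ref{lem}, $Q_t\to Q^*$, and for each task $(s,g)$ the loss $\loss_t(z;s,g)$ converges in $[0,\infty]$ to
\[
\loss^*(z)=\big[d(s,z)+d(z,g)-d(s,g)\big]_+ +\lambda\big[c_1-d(s,z)\big]_+ +\lambda\big[c_2-d(z,g)\big]_+ .
\]
A choice that is suboptimal in the limit is eventually suboptimal by a fixed positive amount. There are finitely many tasks and choices. So for all large $t$ and all tasks, $\pi_t(s,g)$ maximizes $Q^*(s,\cdot,g)$ and $\phi_t(s,g)$ minimizes $\loss^*$.

(a) An action that maximizes $Q^*(s,\cdot,g)$ lowers the distance to $g$ by one.

(b) The state $\lceil c_1\rceil$ steps along a shortest path has $\loss^*=0$. Hence the minimizer $z$ has $\loss^*(z)=0$ too. This says that $d(s,z)+d(z,g)\le d(s,g)$, that $d(s,z)\ge c_1>0$ and that $d(z,g)\ge c_2$, as required.

(c) For large $t$, every pair with $d(s,z)\le m-1$ has $-V_t(s,z)<\rho$. So each step of \eqref{eq:refine} either keeps $z_j$ or is covered by (b), and in both cases $z_{j+1}$ is a waypoint for $(s,z_j)$. \emph{Any shortest path to a waypoint extends to a shortest path to the goal}, by appending a shortest path from the waypoint onward. Applying this repeatedly, any shortest path from $s$ to $z_j\neq s$ is a nonempty initial segment of a shortest path from $s$ to $g$. By (a), the actor follows such a path toward $z_J$. Thus every block contains at least one step, and every step lowers the distance to $g$ by one.
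\end{proof}

\subsection{Planning without a threshold}

Since distances are integers, $\loss^*(z)=0$ forces $d(s,g)\ge m$. Part (b) therefore covers every task to which the zero-loss argument of \cite{yu2025} applies.

On closer tasks the conclusion can be false. Take three mutually adjacent states, with $c_1=c_2=1$, $\lambda=2$ and $J=K=1$. Both endpoints of a task have limiting loss $2$, and the third state has limiting loss $1$. Without a threshold, the trained agent moves back and forth between the two non-goal states forever. The next theorem, which is not needed for Theorem \ref{thm:main}, locates the boundary.

\begin{theorem}[Global Optimality without a Threshold]\label{thm:free}
Let $\rho=-\infty$. The conclusion of Theorem \ref{thm:main}(c) holds for all $J,K$ and all environments and runs satisfying Assumption \ref{ass} if and only if
\begin{equation}\label{eq:range}
c_2<\min\{1,c_1\}\quad\text{and}\quad
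\lambda\big(c_2+\min\{k-1,[c_1-1]_+\}\big)<k\ \text{ for all integers }k\ge1 .
\end{equation}
In particular, it holds when $\lambda\le1$ and $c_2<\min\{1,c_1\}$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:range}. By the proof of Theorem \ref{thm:main}, it suffices to show that every minimizer of $\loss^*$ is a waypoint. We show that $g$ beats every non-waypoint. Put $D=d(s,g)\ge1$, so that $\loss^*(g)=\lambda([c_1-D]_++c_2)$. First,
\begin{equation}\label{eq:stay}
\loss^*(s)-\loss^*(g)=\lambda\big(\min\{c_1,D\}-\min\{c_2,D\}\big),
\end{equation}
which is positive. Next, let $z$ have detour $k=d(s,z)+d(z,g)-D\ge1$. If $k=\infty$, its loss is infinite. Otherwise $z\ne g$ gives $d(s,z)\le D+k-1$, and so
\begin{equation}\label{eq:detour}
\loss^*(z)-\loss^*(g)\ge k-\lambda\big(c_2+\min\{k-1,[c_1-D]_+\}\big),
\end{equation}
which is also positive.

For the converse, consider the environment whose transitions are $s\to g$, $g\to s$ and $s\to u_1\to\dots\to u_k\to g$. Here $D=1$. If the first condition in \eqref{eq:range} fails, take $k=1$. Then \eqref{eq:stay} is nonpositive. If only the second fails, take a $k$ that violates it. Then \eqref{eq:detour} is an equality for $z=u_k$, and its right side is nonpositive. In both cases $\loss^*$ has a minimizer $z\ne g$. Start both critics at $Q^*$, where they remain, and take $\phi_t(s,g)=z$ for all $t$ and $J=1$. This subgoal is not a waypoint, and the agent either stalls at $s$ or steps to $u_1$.
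\end{proof}

\subsection{Discussion}

The saving over the original proof is in Lemma \ref{lem}. The chain \eqref{eq:chain} replaces both the imported stochastic approximation theorem and the unproved assertion that the target network converges. It needs no probability, no lower bound on the iterates and no separate treatment of cycling policies or unreachable goals. Since it applies to each run separately, the conclusions hold almost surely whenever Assumption \ref{ass} does. The exponential scale appears only in the analysis, and the algorithm remains undiscounted. At the high level, reading off the three conditions from a zero loss is Yu's argument. One splicing step then does the work of his triangle lemma and final induction, for every $J$ and $K$.

Two conventions in Sections 2 and 3 follow the proof in \cite{yu2025} where it differs from that paper's description of the method. Both are necessary.
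\begin{itemize}
\item \textbf{The loss uses $V^*=-d$.} Suppose instead that it is given the unshifted values $-[d-1]_+$ produced by a free last step. On the undirected cycle $\mathbb Z/7\mathbb Z$ with $c_1=c_2=1$, the unique minimizer for the task $(0,3)$ is then the state $5$, which is off the shortest path.
\item \textbf{A block ends on arrival.} On the undirected path with states $0,1,2$, take $c_1=c_2=1$ and $\rho=3/2$. The tasks $(0,2)$ and $(2,0)$ both receive the subgoal $1$. A second action chosen from the state $1$ and the subgoal $1$ alone cannot be right for both.
\end{itemize}

\section{Related Work}

Our proof draws on three lines of work.

\subsection{Convergence of Q-learning}

Watkins and Dayan \cite{watkins1992} proved convergence for discounted problems. Tsitsiklis \cite{tsitsiklis1994} treated stochastic shortest paths under a boundedness condition, which Yu and Bertsekas \cite{yubertsekas2013} later verified. The deterministic case with step size one is asynchronous value iteration, whose classical analysis traps the iterates between monotone upper and lower sequences \cite{bertsekas1982}. Koenig and Simmons \cite{koenig1996} studied the complexity of deterministic Q-learning, and Georgiev et al.\ \cite{georgiev2026} derive its finite convergence from that of asynchronous value iteration. The closest model for Lemma \ref{lem} is the textbook argument for deterministic \emph{discounted} Q-learning, in which the largest error shrinks by the discount factor \cite[Chapter 13]{mitchell1997}. We do not claim the convergence of deterministic Q-learning as a new fact.

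\subsection{Exponential transforms of distance}

Exponentiating a travel time is the Kru\v{z}kov transform of optimal control, and it is well known to make the Bellman operator a contraction \cite{bardi1990,junge2014}. The same correspondence underlies the formula $V^*=\gamma^{d}$ in discounted goal reaching. The transform does not commute with the averages \eqref{eq:critic} and \eqref{eq:target}, so it does not turn RLA into a discounted algorithm. Our step is to apply it only to upper and lower limits, as in \eqref{eq:average}, where commutation is not needed.

\subsection{Recursive subgoal generation}

The algorithm, the loss and the optimality claim are due to Yu \cite{yu2025}. Recursive prediction of intermediate states appears earlier in sub-goal trees \cite{jurgenson2020} and midpoint trees \cite{kasaura2024}, and the latter paper notes the danger of subgoals that collapse to an endpoint. Splicing shortest paths is Bellman's principle of optimality, used for subgoals by Zhang et al.\ \cite{zhang2020} among others. Ke et al.\ \cite{ke2026} stop their refinement once the estimated cost falls below a threshold, which is the rule in \eqref{eq:refine}.

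\section{Conclusion}

The global optimality of RLA rests on two elementary facts. On an exponential scale the limiting error of the critic is at most half of itself, and a shortest path to a waypoint begins a shortest path to the goal. With a threshold for nearby goals, the theorem holds for every loss weight and every pair of margins. Without one, it holds exactly in the range \eqref{eq:range}. Our argument uses determinism, and it does not address the separate approximate and stochastic bounds of \cite{yu2025}.

\end{document}
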